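# On the Hidden Symmetries of Wide Shallow Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Simon, Anand and DeWeese showed that, in the kernel regime, one hidden layer with a designed activation function can mimic any wide, deep, fully-connected network on normalized data. We show that this fails when features are learned. We study infinitely wide networks in the mean-field scaling, trained by gradient descent on a distribution over the sphere. For uniform inputs, the partitions of the sphere preserved by all shallow networks are exactly the *equitable* partitions, some of which come from no symmetry group. In contrast, the only partitions that a deep network preserves under all hyperparameters are group orbits. Our deep networks have frozen random early layers and a trained tanh, erf or arctan last hidden layer.

As a consequence, there are two explicit quartic targets in dimension 8 on which every shallow network has identical loss curves, whatever its activation, step sizes or training time. A deep network has different losses on them, after sufficiently many steps, for almost every output scale and step-size schedule. The gap persists on large finite samples against continuously differentiable shallow networks of polynomial growth, and when the early layers are trained slowly.

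## 1 Introduction

Infinitely wide networks come in two kinds. In the kernel regime their hidden features stay fixed during training. In the mean-field, or feature-learning, regime the features move [4–7].

For the kernel regime, Simon, Anand and DeWeese [1] settled the role of depth in fully-connected networks (FCNs) on normalized data. The kernel of any deep FCN is also the kernel of a single hidden layer with a suitable activation, so one shallow network reproduces the deep network's predictions on all tasks at once. They suggested that if this equivalence fails for finite networks, then depth owes its advantages to finite width.

Feature learning offers another possibility, since it survives at infinite width. But a shallow network with a freely chosen activation and unlimited width, weights and training time is a very flexible learner, and the usual lower bounds do not apply to it. This raises three questions:

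1. Which invariances does the training of every wide shallow network preserve?
2. Do deep networks preserve the same ones?
3. Can a shallow network still be engineered to mimic any given deep one?

*For uniform inputs on the sphere we answer the first question exactly. The answer includes invariances that no rotation explains, and it leads to negative answers to the other two.*

### 1.1 Summary of Contributions

We first prove that wide shallow networks cannot distinguish tasks built from what we call *twin* statistics (Proposition 1). Clifford algebras supply twins that no orthogonal map relates (Proposition 2).

We then prove that deep networks have no such blind spot. Their losses, as functions of the hyperparameters, determine a positive target up to an orthogonal map. Their predictors span a dense subspace of the functions allowed by the target's symmetry group (Proposition 3).

Together these results classify the invariances of training at both depths (Theorem 1). They also give a depth separation in fixed dimension that places no bound on the shallow network's weights or training time (Theorem 2). The results on deep networks use Assumption 2 below. In particular, the early layers are frozen, and the separation holds for almost every hyperparameter vector rather than for a prescribed one. Section 3 treats finite samples, finite deep networks and slowly trained early layers.

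### 1.2 Related work

The equivalence in [1] is closely related to the dual activations of Daniely, Frostig and Singer [2]. Bietti and Bach [3] showed that deep and shallow ReLU kernels have the same eigenvalue decay.

Depth separations are known for approximation [8, 9], for gradient-based learning [10–12], and for norm-bounded networks of infinite width [13]. These results bound a resource of the shallower network, such as its width or weight norm. Ours concerns which predictor training selects, and we know of no earlier separation that allows arbitrary activations with unlimited width, norm and time.

Hajjar and Chizat [14] and Maass and Fontbona [15] showed that mean-field training preserves the symmetry group of a task. Abbe and Boix-Adserà [16] derived lower bounds from such equivariance. We show that shallow training preserves strictly more than groups, and that generic deep training does not.

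The geometry we use is known. Mendes and Radeschi [17] introduced Laplacian algebras and their averaging operators, and the first two steps in the proof of Proposition 1 adapt their formalism. The inhomogeneous foliations defined by Clifford systems are due to Ferus, Karcher and Münzner [18] and Radeschi [19]. Our contribution is their connection to learning.

Equitable partitions also limit message-passing networks on graphs [20], and random node features remove that limit [21]. Our proof for deep networks follows a similar idea. It also borrows iterated Lie derivatives from nonlinear observability [22], and the recovery of a space from random distances from Gromov [23].

## 2 Theoretical Results

### 2.1 Notation

**Assumption 1.** Inputs lie on the unit sphere $S\subset\mathbb R^d$, with $d\ge2$.

Let $\omega$ be the uniform distribution on $S$. A *task* consists of an input distribution $P$ and a target $y\in C(S)$. Unless stated otherwise, $P=\omega$.

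A network with $n$ neurons in its last hidden layer computes
$$f(x)=\frac\gamma n\sum_{j=1}^n a_j\phi(z_j(x)),\qquad z_j(x)=w_j\cdot h(x)+b_j .$$
The parameters are initialized independently, with $w_j\sim\mathcal N(0,\sigma_w^2I)$, $b_j\sim\mathcal N(0,\sigma_b^2)$, and identically distributed $a_j$.

In a *shallow* network, $h(x)=x$, and we set $K(\xi)=\xi$. In a *deep* network, $h(x)$ is the output of the preceding hidden layer divided by the square root of its width. Then $h(x)\cdot h(x')$ tends to the usual Gaussian process kernel $K(x\cdot x')$.

We train $a,b,w$ by gradient descent on $\frac12\int(y-f)^2dP$, with respective step sizes $\alpha_t,\lambda_t,\eta_t$, each multiplied by $n/\gamma$. At infinite width, a typical neuron $(a_t,z_t)\in\mathbb R\times C(S)$ obeys
$$
\begin{aligned}
f_t(x)&=\gamma\,\mathbb E[a_t\phi(z_t(x))],\\
a_{t+1}&=a_t+\alpha_t\int\phi(z_t)\,(y-f_t)\,dP,\\
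z_{t+1}(x)&=z_t(x)+a_t\int\big(\lambda_t+\eta_tK(x\cdot x')\big)\,\phi'(z_t(x'))\,(y-f_t)(x')\,dP(x').
\end{aligned}\tag{1}
$$
Here $z_0$ is a centered Gaussian process with covariance $\sigma_w^2K+\sigma_b^2$, independent of $a_0$. This is the discrete-time form of the mean-field models in [4, 5, 7], and we take it as our definition. It is equivariant under $O(d)$.

We write $\theta=(\gamma,(\alpha_t,\lambda_t,\eta_t)_{t<T})\in\mathbb R^{3T+1}$ for the hyperparameters and $\mathcal L_T(y)=\frac12\int(y-f_T)^2dP$ for the loss.

Shallow networks are essentially unrestricted. The activation $\phi$ is any locally Lipschitz function, and $\phi'$ is any locally bounded Borel version of its derivative. The law of $a_0$ and the values of $\sigma_w,\sigma_b,T,\theta$ are arbitrary. We require only that the expectations in (1) converge absolutely and define continuous functions.

Deep networks are built from standard components.

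**Assumption 2.** A deep architecture has at least two hidden layers.

- The hidden layers before the last are frozen. They have nondecreasing, Lipschitz, non-affine activations, such as ReLU or tanh, and centered Gaussian weights and biases of positive variance.
- The last hidden layer has $\phi\in\{\tanh,\operatorname{erf},\arctan\}$ and $\sigma_w>0$.
- The initial readout $a_0$ is bounded and not almost surely zero.

Under this assumption, each early layer maps a correlation $\rho$ to a series $\sum_jc_j^2\rho^j$ with infinitely many nonzero Hermite coefficients $c_j$ [2]. For a layer with activation $\psi$, the derivative of this series is a positive multiple of $\mathbb E[\psi'(u)\psi'(u')]$, which is bounded and positive for $|\rho|<1$. Hence $K$ is Lipschitz and strictly increasing.

The biases make every Taylor coefficient of $K$ positive. So if a finite signed measure $\nu$ satisfies $\iint K\,d\nu\,d\nu=0$, then all its moments vanish and $\nu=0$. It follows that $z_0$ is a continuous process with **full support** in $C(S)$.

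**Lemma 1.**

(a) For a deep architecture and any task, $f_T(x)$, its integral against any finite signed measure, and $\mathcal L_T$ are real-analytic in $\theta$.

(b) Suppose that $\phi\in C^1$, that $\phi'$ grows at most polynomially, and that $a_0$ has all moments. Then $f_T\in C(S)$ depends continuously on $P$ in the weak topology, at either depth.

**Proof.** (a) Each of the three activations is bounded and holomorphic on the strip $|\operatorname{Im}z|<1/2$. Fix a real $\theta$. Suppose $a_t$ and $z_t(x)-z_0(x)$ extend holomorphically to a complex neighborhood of $\theta$, with bounds uniform in $x$ and in the neuron. By Cauchy's estimates we can shrink the neighborhood until $|\operatorname{Im}z_t|<1/4$ on it. Then (1) gives the same property for $f_t$ and for step $t+1$.

(b) Let $P_n\to P$ weakly. By induction on $t$, for each $(a_0,z_0)$ the corresponding $a_t$ and $z_t$ converge, the latter uniformly. They are also bounded by a polynomial in $|a_0|+\|z_0\|_\infty$ that does not depend on $n$. Dominated convergence gives uniform convergence of $f_t$. The integrands in (1) then converge uniformly in $(x,x')$, which gives the next step. $\square$

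We say that a statement about a deep architecture holds **generically** if, for all sufficiently large $T$, it holds for all $\theta$ outside a closed set of Lebesgue measure zero. If a difference of two losses or two predictions is nonzero for one pair $(T,\theta)$, then it is generically nonzero. Indeed, we can pad $\theta$ with zero step sizes and apply Lemma 1(a).

### 2.2 What shallow networks cannot see

A *statistic* is a continuous map $\pi:S\to\mathbb R^k$. Let $X\sim\omega$.

**Definition.** Two statistics $\pi,\tilde\pi$ with the same image are **twins** if
$$(x\cdot X,\ \pi(X))\ \overset{\text{law}}{=}\ (\tilde x\cdot X,\ \tilde\pi(X))\qquad\text{whenever }\pi(x)=\tilde\pi(\tilde x).$$
A statistic is **equitable** if it is its own twin.

For example, $\pi$ is equitable if its fibers are the orbits of a subgroup of $O(d)$. The definition says that no dot-product kernel can tell twins apart. The next result shows that shallow feature learning cannot either.

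**Proposition 1.** Let $\pi,\tilde\pi$ be twins with image $Z$. Let $Y,\varrho\in C(Z)$, where $\varrho\circ\pi$ is a probability density with respect to $\omega$. Train one shallow network on the task $\big((\varrho\circ\pi)\,\omega,\ Y\circ\pi\big)$, and also on the corresponding task for $\tilde\pi$. Then for every $t$ there is $F_t\in C(Z)$ such that the two predictors are
$$f_t=F_t\circ\pi,\qquad\tilde f_t=F_t\circ\tilde\pi .$$
In particular, the two losses agree at every step.

**Proof.** *Step 1: two isomorphic algebras.* By the twin property, for every $u\in C(Z)$ and $j\ge0$ there is $u_j\in C(Z)$ such that
$$\mathbb E[(x\cdot X)^ju(\pi(X))]=u_j(\pi(x)),\qquad \mathbb E[(x\cdot X)^ju(\tilde\pi(X))]=u_j(\tilde\pi(x)).\tag{2}$$
The function $u_j$ is continuous because $\pi$ is a quotient map onto $Z$.

Projection onto the spherical harmonics of a given degree is integration against a polynomial in $x\cdot x'$. So the degree-$\ell$ components of $u\circ\pi$ and $u\circ\tilde\pi$ are $v\circ\pi$ and $v\circ\tilde\pi$, for a single function $v$.

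Let $\mathcal A$ be the span of the homogeneous polynomials on $\mathbb R^d$ whose restriction to $S$ has the form $u\circ\pi$. Define $\tilde{\mathcal A}$ in the same way. The homogeneous polynomials of degree $j$ are exactly the sums $\sum_i|w|^{2i}H_{j-2i}(w)$, with $H_\ell$ harmonic and homogeneous of degree $\ell$. The Laplacian $\Delta$ multiplies each summand by $|w|^{-2}$ times a constant depending only on $i,j,d$.

It follows that both algebras are closed under $\Delta$. Moreover, $u\circ\pi\mapsto u\circ\tilde\pi$ defines a graded algebra isomorphism $\tau:\mathcal A\to\tilde{\mathcal A}$ that fixes $|w|^2$ and commutes with $\Delta$.

*Step 2: a relation preserved by gradient steps.* Use the inner product $\langle p,H\rangle=(p(\partial)H)(0)$ on polynomials. For this inner product, multiplication by $p$ has adjoint $p(\partial)$. For arbitrary polynomials $H,\tilde H$, define the linear relation
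$$H\sim\tilde H\quad\Longleftrightarrow\quad\langle p,H\rangle=\langle\tau p,\tilde H\rangle\ \text{ for all }p\in\mathcal A .$$
Let $H\sim\tilde H$ and $p\in\mathcal A$. We claim that
$$\Delta H\sim\Delta\tilde H,\qquad pH\sim(\tau p)\tilde H,\qquad H(w+\nabla p)\sim\tilde H(w+\nabla\tau p).\tag{3}$$

The first relation holds because $\tau$ fixes $|w|^2$.

For the second, take $p$ homogeneous of degree $j$. Commuting multiplication by $p$ with $\Delta$ a total of $j$ times gives $2^jj!\,p(\partial)$. Thus $p(\partial)$ preserves $\mathcal A$, and $\tau\circ p(\partial)=(\tau p)(\partial)\circ\tau$ on $\mathcal A$. Taking adjoints gives the claim.

For the third, put $B_j(p_1,\dots,p_j)H=\nabla^jH[\nabla p_1,\dots,\nabla p_j]$, which is symmetric and multilinear in the $p_i$. We show by induction that
$$B_j(p_1,\dots,p_j)H\sim B_j(\tau p_1,\dots,\tau p_j)\tilde H\qquad\text{for all }p_i\in\mathcal A.$$
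The case $j=1$ follows from
$$2\nabla p\cdot\nabla H=\Delta(pH)-p\,\Delta H-H\Delta p .$$
This identity also shows that $|\nabla p|^2\in\mathcal A$ and $\tau|\nabla p|^2=|\nabla\tau p|^2$. The inductive step follows by polarizing
$$B_{j+1}(p,\dots,p)=B_1(p)B_j(p,\dots,p)-\tfrac j2\,B_j(|\nabla p|^2,p,\dots,p).$$
Taylor's formula $H(w+\nabla p)=\sum_jB_j(p,\dots,p)H/j!$ is a finite sum, so (3) follows.

Finally, $\langle p,(w\cdot x)^j\rangle$ is $j!$ times the degree-$j$ part of $p$, evaluated at $x$. Hence
$$(w\cdot x)^j\sim(w\cdot\tilde x)^j\qquad\text{whenever }\pi(x)=\tilde\pi(\tilde x).\tag{4}$$

*Step 3: training.* Call two compactly supported laws of $(a,b,w)$ *matched* if, whenever $H\sim\tilde H$, the mean of $a^ib^jH(w)$ under the first equals the mean of $a^ib^j\tilde H(w)$ under the second, for all $i,j$.

Condition on $(a_0,b_0,|w_0|)$. We show by induction that the conditional laws of the neuron in the two runs are matched. At $t=0$ this holds because the mean of $H$ over a centered sphere is a fixed linear combination of the numbers $(\Delta^jH)(0)=\langle|w|^{2j},H\rangle$.

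Suppose the laws are matched at time $t$, and let $\pi(x)=\tilde\pi(\tilde x)$. By (4), $(a_t,b_t,w_t\cdot x)$ and $(\tilde a_t,\tilde b_t,\tilde w_t\cdot\tilde x)$ have the same conditional moments, and hence the same law. Therefore $f_t(x)=\tilde f_t(\tilde x)$, which defines $F_t$.

Put $u=\varrho\,(Y-F_t)$ and $(\psi_0,\psi_1)=(\phi,\phi')$. The next step of the first run is
$$
\begin{aligned}
a&\mapsto a+\alpha_t\,\mathbb E_X[\psi_0(w\cdot X+b)\,u(\pi(X))],\\
b&\mapsto b+\lambda_ta\,\mathbb E_X[\psi_1(w\cdot X+b)\,u(\pi(X))],\\
w&\mapsto w+\eta_ta\,\mathbb E_X[\psi_1(w\cdot X+b)\,u(\pi(X))\,X].
\end{aligned}
$$
The second run uses the same map with $\tilde\pi$ in place of $\pi$.

Keep $u$ fixed, and suppose for the moment that $\psi_0,\psi_1$ are arbitrary polynomials. By (2), the new $a$ and $b$ are polynomials in $(a,b)$ with coefficients in $\mathcal A$. The new $w$ is $w+\nabla_wp$ for another such polynomial $p$. In the second run, all these coefficients are replaced by their images under $\tau$. So (3) shows that the updated laws are matched.

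Now restrict $\psi_0,\psi_1$ to a compact interval containing all current preactivations. By dominated convergence, the set of pairs $(\psi_0,\psi_1)$ that give matched laws is closed under bounded pointwise limits. It contains the polynomial pairs, so it contains all bounded Borel pairs, including $(\phi,\phi')$. This completes the induction.

The losses agree because $\pi(X)$ and $\tilde\pi(X)$ have the same law. $\square$

The equality of predictions passes to any pointwise limit that exists, such as vanishing step size or infinite training time.

### 2.3 Twins that are not rotations of each other

A *Clifford system* is a list of $k\ge2$ symmetric $d\times d$ matrices with $A_iA_j+A_jA_i=2\delta_{ij}I$. Its statistic is $q(x)=(x^\top A_ix)_{i\le k}$. Define
$$Y_k(\zeta)=2k+\sum_{i=1}^k\zeta_i+\sum_{i=1}^kc_i\zeta_i^2,\qquad c_i=i-\tfrac{k+1}2 .$$

**Proposition 2.** Let $(A_i)$ and $(\tilde A_i)$ be Clifford systems with the same $k$ and $d$.

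(a) Their statistics $q$ and $\tilde q$ are twins. In particular, $q$ is equitable.

(b) The target $Y_k\circ q$ is positive. A matrix $R\in O(d)$ satisfies $Y_k\circ q\circ R=Y_k\circ\tilde q$ if and only if $R^\top A_iR=\tilde A_i$ for all $i$.

**Proof.** (a) For $v\in\mathbb R^k$, the matrix $A_v=\sum_iv_iA_i$ is traceless and squares to $|v|^2I$. Let $g\sim\mathcal N(0,I_d)$, $x\in S$ and $\beta>|v|$. A Gaussian integral gives
$$\mathbb E\exp\Big(s\,x\cdot g+\tfrac12v\cdot q(g)+\tfrac{1-\beta}2|g|^2\Big)=(\beta^2-|v|^2)^{-d/4}\exp\frac{s^2(\beta+v\cdot q(x))}{2(\beta^2-|v|^2)} .$$
The right side depends on $x$ and on the system only through $q(x)$. It determines the law of $(x\cdot g,q(g),|g|^2)$, and hence that of $(x\cdot X,q(X))$ for $X=g/|g|$. The images of $q$ and $\tilde q$ agree because they are the supports of $q(X)$ and $\tilde q(X)$.

(b) Since $v\cdot q(x)\le|v|$ for all $v$, we have $|q|\le1$ on $S$. This gives positivity.

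We have $\Delta q_i=0$ and $\nabla q_i\cdot\nabla q_j=4\delta_{ij}|x|^2$. Since $\sum_ic_i=0$, both $\sum_iq_i$ and $Q=\sum_ic_iq_i^2$ are harmonic. If $R$ matches the two targets, it therefore matches these two components separately.

The operation $p\mapsto\nabla p\cdot\nabla Q/(8|x|^2)$ sends $\sum_ic_i^jq_i$ to $\sum_ic_i^{j+1}q_i$. Hence $\sum_ic_i^j\,q_i\circ R=\sum_ic_i^j\,\tilde q_i$ for all $j\ge0$. The $c_i$ are distinct, so $q_i\circ R=\tilde q_i$ for each $i$. The converse is immediate. $\square$

Our main example lives in $\mathbb R^8$, viewed as the space of pairs $(u,v)$ of quaternions. With $(e_1,\dots,e_4)=(1,\mathrm i,\mathrm j,\mathrm k)$, set
$$A_i(u,v)=(e_iv,\ \bar e_iu)\quad(i\le4),\qquad A_5(u,v)=(u,-v).$$
This is a Clifford system with $(q_1,\dots,q_4)=2u\bar v$ and $q_5=|u|^2-|v|^2$. Since $\mathrm{ijk}=-1$,
$$A_1A_2A_3A_4=-A_5 .\tag{5}$$
So an orthogonal map that preserves $q_1,\dots,q_4$ must also preserve $q_5$. Nevertheless, replacing $A_5$ by $-A_5$ gives a twin. Shallow networks treat this sign change as a symmetry, although no orthogonal map realizes it.

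### 2.4 What deep networks can see

Let $G_y=\{R\in O(d):y\circ R=y\}$.

**Proposition 3.** Fix a deep architecture satisfying Assumption 2. Let $y,\tilde y$ be positive continuous targets, with uniform inputs.

(a) If $\mathcal L_T(y)=\mathcal L_T(\tilde y)$ for all $T$ and $\theta$, then $\tilde y\circ R=y$ for some $R\in O(d)$.

(b) As $T$ and $\theta$ vary, the predictors trained on $y$ span a dense subspace of the $G_y$-invariant functions in $C(S)$.

The idea is that the response of training to its step sizes reveals the distribution of what a single neuron sees. In a deep network, some neurons start out nearly assigning a different value to each small region of the sphere. Such a neuron sees almost the entire geometry of the task.

We use two elementary facts.

**(C)** Let $\Xi$ be a continuous map from $S$ to a Hilbert space, let $\mu$ be a probability measure on $S$, and let $\epsilon>0$. There are a continuous $u:\Xi(S)\to[1,\infty)$ and a bounded continuous map $\Psi$ on $\mathbb R$ with $\int\|\Xi-\Psi(u(\Xi))\|^2d\mu<\epsilon$.

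To see this, split $\Xi(S)$ into finitely many small Borel cells, and let $\Psi(i)$ be a point of cell $i$. By Lusin's theorem, choose $u$ equal to the cell index outside a set of small measure.

**(D)** A finite signed measure on $\mathbb R$ is determined by the integrals of $\phi^{(i)}$ for $i\ge1$. One on $\mathbb R^2$ is determined by the integrals of $\phi^{(i)}\otimes\phi^{(j)}$ for $i,j\ge1$.

Indeed, these integrals give the Taylor series of the convolution of the measure with $\phi'$, or with $\phi'\otimes\phi'$. This convolution is real-analytic, and for each of our three activations the Fourier transform of $\phi'$ has no zeros.

Now put $m=y\,\omega$ and $\bar m=m/m(S)$. For $z\in C(S)$ and a finite signed measure $\nu$, define
$$h_\nu(z)=\int\phi(z)\,d\nu,\qquad V=h_m,\qquad V_j(z)=\int\phi^{(j)}(z)\,dm .$$
We introduce the following derivations on functions of $z$:

- $\partial_b$ differentiates in the direction of the constant function $1$.
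- $L_j$ differentiates in the direction of the function $x\mapsto\int K(x\cdot x')\phi^{(j)}(z(x'))\,dm(x')$.
- $D=V_1\partial_b$ and $L=L_1$. These are the directions of a bias step and a weight step.

The **view** of $z$ is the sequence $\mathsf v(z)=(WV(z))_W$, indexed by the nonempty words $W$ in $D$ and $L$. Each coordinate is bounded and continuous on $C(S)$. Tildes denote the same objects for $\tilde y$.

**Lemma 2.** Let $Q$ be a polynomial in finitely many coordinates of the view, and let $W_0$ be a word in $D,L$. Then $\mathbb E[Q(\mathsf v(z_0))\,W_0h_\nu(z_0)]$ is a finite linear combination of derivatives in the step sizes, at zero, of the functions
$$\partial_\gamma\big|_{\gamma=0}\int f_T\,d\nu,\qquad T\ge0.$$
The coefficients do not depend on $y$ or $\nu$.

**Proof.** Since $\phi$ is odd, the map $(a,z)\mapsto(-a,-z)$ commutes with the updates and preserves $a\phi(z)$. Since $z_0$ is symmetric, we may replace $a_0$ by $|a_0|$. All moments of $a_0$ are then positive.

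The displayed function equals $\mathbb E[a_Th_\nu(z_T)]$, computed from (1) with every $f_t$ set to zero. At each time, differentiate once in one of the three step sizes, and evaluate at zero. The result is
$$\mathbb E\big[\mathsf X_0\cdots\mathsf X_{T-1}(a\,h_\nu)(a_0,z_0)\big],$$
where each $\mathsf X_t$ can be freely chosen from $V\partial_a$, $aD$ and $aL$.

On a function $a^pH(z)$, the last two operators apply $D$ or $L$ to $H$ and raise $p$ by one. The first multiplies $H$ by $pV$ and lowers $p$ by one. Consider a word $\mathsf w$ in $D$, $L$ and multiplication by $V$, read from the right with initial exponent $p=1$. If $p\ge1$ whenever $V$ is applied, we obtain a positive multiple of $\mathbb E[\mathsf wh_\nu(z_0)]$.

Multiplication by a coordinate $W_1\cdots W_jV$, with letters $W_i\in\{D,L\}$, is the commutator $[W_1,[\dots,[W_j,V]]]$. Each word in its expansion contains one $V$ and at least one derivation. Starting from $p\ge1$, such a word meets the condition above and ends with $p\ge1$. Concatenating these words, with $W_0$ on the right, proves the lemma. $\square$

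We next trade $D$ for $\partial_b$. Since $y>0$ and $\phi'>0$, we have $V_1=\sqrt{DV}>0$ and $\partial_b=V_1^{-1}D$. The polynomials in $V_1^{\pm1}$ and the coordinates of $\mathsf v$ are closed under $D$ and $L$. Leibniz's rule therefore gives the following.

**(E)** Every nonempty word in $\partial_b,L$ is a finite sum of nonempty words in $D,L$, multiplied on the left by measurable functions of the view. These functions do not depend on $y$.

Since $L_{j+1}=[\partial_b,L_j]$, fact (E) applies to the operator in the identity
$$L_j\partial_b^{\,i-1}h_\nu(z)=\iint\phi^{(i)}(z(x))\,\phi^{(j)}(z(x'))\,K(x\cdot x')\,d\nu(x)\,dm(x'),\qquad i,j\ge1.\tag{6}$$

Write $K(x\cdot x')=\langle\Phi(x),\Phi(x')\rangle$ for a continuous feature map $\Phi$. Define the **defect** of $z$ by
$$\delta(z)=\inf_\Psi\int\|\Phi(x)-\Psi(z(x))\|^2\,d\bar m(x),$$
where the infimum is over bounded continuous $\Psi$.

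The set $\{\delta<1/n\}$ is open in $C(S)$, and it is nonempty by (C). Since $z_0$ has full support, this set contains a compact set $C_n$ of positive probability. *This is the step that fails for a shallow network, whose preactivations are affine.*

**Lemma 3.**

(a) If $\mathsf v(z)=\tilde{\mathsf v}(\tilde z)$, then $z_*m=\tilde z_*\tilde m$ and $\delta(z)=\tilde\delta(\tilde z)$.

(b) Suppose $\mathsf v(z_n)=\tilde{\mathsf v}(\tilde z_n)$ and $\delta(z_n)\to0$. Let $(X_n,\tilde X_n)$ be any couplings of the normalized measures $m$ and $\tilde m$ with $z_n(X_n)=\tilde z_n(\tilde X_n)$. Then a subsequence converges in law to $(X,RX)$, where $X\sim\bar m$, $R\in O(d)$ and $\tilde y\circ R=y$.

**Proof.** (a) By (E), the view determines $V_j=\partial_b^jV$ for all $j\ge1$. By (D), it determines $z_*m$. Likewise, by (6) with $\nu=m$, it determines the image of $K(x\cdot x')\,dm(x)\,dm(x')$ under $z\times z$.

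Let $X\sim\bar m$ and $\bar\Phi(s)=\mathbb E[\Phi(X)\mid z(X)=s]$. The density of this image with respect to $z_*m\otimes z_*m$ is
$$\kappa(s,s')=\langle\bar\Phi(s),\bar\Phi(s')\rangle .$$
So $\kappa$ is the same, almost everywhere, for $z$ and $\tilde z$. Finally,
$$\delta(z)=\mathbb E\|\Phi(X)-\bar\Phi(z(X))\|^2=K(1)-\mathbb E\|\bar\Phi(z(X))\|^2 ,$$
and the last expectation is the trace of the operator with kernel $\kappa$ on $L^2(z_*\bar m)$.

(b) Let $(X_n',\tilde X_n')$ be an independent copy of $(X_n,\tilde X_n)$. Compare each of the two kernel values below with the common value of $\kappa$. By Cauchy–Schwarz,
$$\mathbb E\big|K(X_n\cdot X_n')-K(\tilde X_n\cdot\tilde X_n')\big|\le4\sqrt{K(1)\,\delta(z_n)}\to0 .$$
Take a weak subsequential limit of the couplings. Since $K$ is continuous and injective, any two points $(x,\tilde x)$ and $(x',\tilde x')$ in its support satisfy $x\cdot x'=\tilde x\cdot\tilde x'$. The support therefore lies in the graph of an orthogonal map $R$. By (a), $m$ and $\tilde m$ have equal mass. Thus $R_*m=\tilde m$, which means $\tilde y\circ R=y$. $\square$

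**Proof of Proposition 3.** (a) At $\gamma=0$ we have $\partial_\gamma\mathcal L_T(y)=-\partial_\gamma\int f_T\,dm$. Apply Lemma 2 with $W_0=D$, taking $\nu=m$ for the first task and $\nu=\tilde m$ for the second. It shows that $\mathbb E[Q(\mathsf v)\,DV]$ is the same for both tasks, for every polynomial $Q$.

The views take values in a compact product of intervals, and $DV$ is a strictly positive coordinate of the view. By the Stone–Weierstrass theorem, $\mathsf v(z_0)$ and $\tilde{\mathsf v}(z_0)$ therefore have the same law.

The compact set $\mathsf v(C_n)$ has positive probability under this law. So there exist $z_n\in C_n$ and $\tilde z_n$ with equal views. By Lemma 3(a), the couplings required in Lemma 3(b) exist, and Lemma 3(b) provides $R$.

(b) The predictors are $G_y$-invariant by equivariance. By the Hahn–Banach theorem and averaging over $G_y$, it suffices to show that a $G_y$-invariant signed measure $\nu$ annihilating all predictors is zero.

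Put $J(x')=\int K(x\cdot x')\,d\nu(x)$. This function is continuous and $G_y$-invariant. Write $z=z_0$.

Lemma 2 gives $\mathbb E[W_0h_\nu(z)\mid\mathsf v(z)]=0$ for every word $W_0$. By (E), the quantities (6) also have conditional mean zero. Multiply them by a bounded measurable function of the view and take expectations. By (D), the resulting signed measure on $\mathbb R^2$ vanishes. Its second marginal then gives
$$\mathbb E[J(X)\mid\mathsf v(z),z(X)]=0,\tag{7}$$
where $X\sim\bar m$ is independent of $z$.

Let $(\tilde z,\tilde X)$ be a conditionally independent copy of $(z,X)$ given $(\mathsf v(z),z(X))$. Let $\Omega_n$ be the event $\mathsf v(z)\in\mathsf v(C_n)$. It has positive probability, and $\delta(z)<1/n$ on it by Lemma 3(a). By (7),
$$\mathbb E[J(X)J(\tilde X)\mid\Omega_n]=0.\tag{8}$$

The law of $z(X)$ given $z$ depends only on the view. Hence $z$, $\tilde z$ and $z(X)$ are independent given the view. It follows that, given $(z,\tilde z)$, the pair $(X,\tilde X)$ is a coupling of $\bar m$ with itself for which $z(X)=\tilde z(\tilde X)$.

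Apply Lemma 3(b) with $\tilde y=y$. Every limit of such couplings, as $\delta(z)\to0$, is the law of $(X,RX)$ for some $R\in G_y$. Since $J\circ R=J$, the quantity $\mathbb E[J(X)J(\tilde X)\mid z,\tilde z]$ tends to $\int J^2d\bar m$, uniformly on $\Omega_n$ up to null sets. By (8), $J=0$. Hence $\iint K\,d\nu\,d\nu=0$, and so $\nu=0$. $\square$

### 2.5 The invariances of learning

A network **respects** a statistic $\pi$ if, for uniform inputs and every continuous $Y$, its predictor $f_T$ for the target $Y\circ\pi$ is constant on the fibers of $\pi$.

**Theorem 1** (Classification of invariances). Let $\pi$ be a statistic.

(a) Every shallow network respects $\pi$ if and only if $\pi$ is equitable.

(b) Fix a deep architecture satisfying Assumption 2. If the fibers of $\pi$ are the orbits of a subgroup of $O(d)$, the network respects $\pi$ for all $T$ and $\theta$. Otherwise, it generically does not.

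**Proof.** (a) Sufficiency is Proposition 1. For necessity, take $a_0=0$, $\sigma_w=\gamma=\alpha_0=1$ and $\sigma_b=0$, and let $\phi$ be the normalized Hermite polynomial of degree $j$. Then
$$f_1(x)=\mathbb E[(x\cdot X)^j\,Y(\pi(X))].$$
If all these functions are constant on fibers, then so is the law of $(x\cdot X,\pi(X))$.

(b) The first claim is equivariance. For the second, let $G=\{R\in O(d):\pi\circ R=\pi\}$. Choose $x,x'$ in the same fiber but in different $G$-orbits.

By (C), there are positive continuous targets $y_n=u_n\circ\pi$ and maps $\Psi_n$ with $\Psi_n(y_n)\to\pi$ in $L^2(\omega)$. Suppose that for every $n$, some $R_n\in G_{y_n}$ sends $x$ to $x'$. Then
$$\|\pi\circ R_n-\pi\|_{L^2}\le2\|\Psi_n(y_n)-\pi\|_{L^2}\to0 .$$
A limit point of the $R_n$ would then lie in $G$ and send $x$ to $x'$, a contradiction.

So for some $n$, the points $x$ and $x'$ lie in different $G_{y_n}$-orbits. By Proposition 3(b), some predictor trained on $y_n$ separates them. By Lemma 1(a), the predictor separates them generically. $\square$

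By (2), the equitable statistics are also exactly those preserved by every dot-product kernel. Thus feature learning in one hidden layer breaks none of the invariances common to all such kernels. Adding even one frozen layer beneath it breaks all those that do not come from a group.

### 2.6 Deep networks that no shallow network can mimic

**Theorem 2** (Depth separation). Fix a deep architecture satisfying Assumption 2.

(a) *Losses.* Let $q$ be the quaternionic statistic on $S^7$, and set $y=Y_5\circ q$ and $\tilde y=y-2q_5$. Every shallow network has the same loss on $y$ and $\tilde y$ at every step. Generically, the deep network has a gap $\Gamma=|\mathcal L_T(y)-\mathcal L_T(\tilde y)|>0$. Every shallow network therefore misses the deep network's loss by at least $\Gamma/2$ on one of the two targets.

(b) *Predictions.* There are a task on $S^7$ and two disjoint 3-spheres $S_+,S_-$ outside the support of its inputs with the following property. Every shallow predictor is constant on $S_+\cup S_-$. Generically, the deep predictor takes one value on $S_+$ and a different value on $S_-$.

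(c) *Range.* For each $d=16^r$ with $r\ge1$, there is a quartic target on $S^{d-1}$ for which every shallow predictor is a function of the same $2\log_2d$ quadratic forms. The deep predictors for this target, as $T$ and $\theta$ vary, span a dense subspace of all even continuous functions.

**Proof.** (a) We have $\tilde y=Y_5\circ\tilde q$, where $\tilde q$ is the statistic of $(A_1,\dots,A_4,-A_5)$. Propositions 1 and 2(a) give the claim for shallow networks. By (5) and Proposition 2(b), no orthogonal map relates $y$ and $\tilde y$. Proposition 3(a) and Lemma 1(a) give the claim for the deep network.

(b) Let $\pi=(q_1,\dots,q_4)=2u\bar v$, and take the target $Y_4\circ\pi$. With $e$ ranging over the unit quaternions, put
$$S_+=\{(\tfrac45e,\tfrac35e)\},\qquad S_-=\{(\tfrac35e,\tfrac45e)\}.$$
Both sets lie in the fiber $\pi=24/25$, while $q_5=\pm7/25$ on $S_\pm$. By Proposition 2(b) and (5), every symmetry of the target preserves $q_5$. So by Proposition 3(b), for uniform inputs and some $(T,\theta)$, the deep predictor separates a point of $S_+$ from a point of $S_-$.

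This fiber has measure zero. Hence $\omega$ is a weak limit of distributions $(\varrho\circ\pi)\,\omega$, with $\varrho$ continuous and vanishing near $24/25$. By Lemma 1(b), the two points remain separated for one such distribution. Fix it. By Lemma 1(a), they are then separated generically.

The maps $(u,v)\mapsto(ue,ve)$ preserve this task and act transitively on each of $S_\pm$. So the deep predictor is constant on each. The claim for shallow networks is Proposition 1, since $\pi$ is equitable.

(c) By the periodicity of real Clifford algebras [24, Ch. I], $\mathbb R^{16^r}$ carries a Clifford system of $8r$ matrices that generates the full matrix algebra. Take $y=Y_{8r}\circ q$. Proposition 2(b) gives $G_y=\{\pm I\}$. Now apply Propositions 1, 2(a) and 3(b). $\square$

Part (b) applies even to a shallow network designed for this particular task. Consider the balanced problem of deciding whether a test point lies in $S_+$ or $S_-$. Any classifier based on shallow predictions has accuracy exactly $1/2$. Thresholding the deep prediction has accuracy $1$, and the same threshold works for every rotated copy of the problem.

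## 3 Finite Networks and Finite Data

We now show that the separation does not depend on population training, or on freezing the early layers exactly.

Give all $M$ hidden layers of the deep network width $n$. Use the inner product $\langle v,v'\rangle=v\cdot v'/n$ on hidden layers and the usual one on inputs. Write $z^l=W^lx^{l-1}+b^l$ and $x^l=\psi_l(z^l)$, with $x^0=x$. Define the backpropagated vectors
$$g^M=a\odot\phi'(z^M),\qquad g^l=\psi_l'(z^l)\odot(W^{l+1})^\top g^{l+1}.$$
Training the early layers *at rate $\epsilon$* means adding, at each step and for each $l<M$,
$$\epsilon\int g^l\,(y-f)\,dP\ \text{ to }b^l,\qquad\epsilon\int g^l\,\langle x^{l-1},\cdot\rangle\,(y-f)\,dP\ \text{ to }W^l .$$
This is gradient descent in the maximal update scaling [6]. The last hidden layer obeys the same formulas with rates $\lambda_t$ and $\eta_t$, and the readout is trained as before.

**Proposition 4.** Take $y,\tilde y,T,\theta$ and $\Gamma>0$ as in Theorem 2(a). There is $\epsilon_0>0$ with the following property. Fix any infinitely wide shallow network satisfying the hypotheses of Lemma 1(b). Train it and the width-$n$ deep network on $N$ independent uniform inputs, with the early layers trained at a rate $\epsilon\in[0,\epsilon_0]$. With probability tending to one as $n\to\infty$ and then $N\to\infty$, their test losses differ by at least $\Gamma/3$ on one of the two targets.

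**Proof.** With probability tending to one, the initial weight matrices have bounded operator norms and the initial biases have bounded norms. Let $\epsilon\le1$. By induction over the $T$ steps, these norms, $\|a\|_\infty$ and $\|f\|_\infty$ stay bounded independently of $n$ and $P$. So the early layers move by $O(\epsilon)$, and so does $x^{M-1}$, uniformly over inputs.

On this bounded set, the output and the updates of $(a,b^M,W^M)$ are Lipschitz in these parameters and in $x^{M-1}$. For the update of the last hidden layer, this uses
$$\|a\odot\phi'(z)-a'\odot\phi'(z')\|\le\|\phi'\|_\infty\|a-a'\|+\|a'\|_\infty\|\phi''\|_\infty\|z-z'\| .$$
Hence training the early layers changes each test loss by at most $C\epsilon$, with $C$ independent of $n$ and $N$. Choose $\epsilon_0\le1$ with $C\epsilon_0\le\Gamma/12$.

Now let $\epsilon=0$, and fix the training set and a test point. The Gram matrix of $x^{M-1}$ on these points converges in probability to that of $K$. Given the early layers, the neurons of the last hidden layer start out independent. Each output is an average of bounded functions of their initial states. These functions are Lipschitz in the state, the Gram matrix and the earlier outputs. The law of large numbers and induction on $t$ give convergence in probability to (1). Since the outputs are bounded, the test losses converge too.

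Finally, let $N\to\infty$. By Lemma 1(b), the test losses of both infinite-width networks converge to their values under population training. Theorem 2(a) then leaves a gap of at least $\Gamma/2-\Gamma/12>\Gamma/3$. $\square$

## 4 Discussion

In the kernel regime, a frozen random layer can be absorbed into the activation function [1]. Once features are learned, it cannot. A shallow neuron sees its input through a single inner product, and this forces training to respect every equitable statistic. A neuron one layer higher starts from a random function with full support, which is enough to remove every invariance except the true symmetries. Depth therefore changes what an FCN learns even at infinite width.

This need not favor deep networks. If the target is a function of $\pi$, averaging a predictor over the fibers of $\pi$ can only reduce its squared error. For equitable $\pi$ and uniform inputs, shallow training makes the predictor constant on the fibers automatically.

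The results have several limits. The separating tasks are highly structured, and we do not claim that shallow networks fail to fit them. The shallow networks are infinitely wide, and the sample size needed in Proposition 4 depends on the shallow network. We give no bound on the gap $\Gamma$ or on the number of steps needed. Finally, genericity covers arbitrarily small perturbations of a constant step-size schedule, but not the constant schedule itself. It remains open whether constant schedules already break every hidden symmetry, and how large the gap can be.
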